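# A short proof of Heisenberg-limited Hamiltonian structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Liu, Moitra, and Tang showed that a local Hamiltonian on $n$ qubits with unknown interaction terms can be learned to error $\varepsilon$ with total evolution time $O(\log(n)/\varepsilon)$, constant time resolution, and $\widetilde O(n^2)$ classical computation. We give a short, elementary proof of their theorem in its full generality. Their Trotter analysis is replaced by an entrywise estimate, which follows from Duhamel's formula and Cauchy–Schwarz. Their hypercontractive tree search is replaced by hashing, analyzed by pairwise independence. The simpler argument also gives two improvements:

1. The time resolution no longer depends on the sparsity of the Hamiltonian.
2. The overhead in the locality $k$ drops from $k^{O(k)}$ to $2^{O(k)}$.

## 1 Introduction

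Suppose we can apply $e^{-\mathrm iHt}$ for an unknown $n$-qubit Hamiltonian $H=\sum_E\lambda_EE$, where $E$ ranges over Pauli operators acting on at most $k$ qubits. *Structure learning* asks us to estimate every $\lambda_E$ without being told which ones are nonzero. An algorithm is judged by the total time for which it evolves under $H$, the shortest evolution it uses (its *time resolution*), its number of experiments, and its classical running time.

Bakshi, Liu, Moitra, and Tang [BLMT24] gave an algorithm that does well on all four counts. Its plan is simple: cancel the current estimate $H_0$ by alternating evolutions under $H$ and $-H_0$, measure what remains, and repeat. The analysis has two hard parts. One is a Frobenius-norm bound on Trotter error. It rests on two combinatorial classifications of pairs of Paulis and on a reordering lemma for nested commutators. The other is a level-by-level search for the terms, analyzed with hypercontractivity. The two are linked, because the search uses the Frobenius bound to control the high-degree part of an observable.

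> **Question 1.** *Can the same guarantees be proved without either of these parts?*

We show that they can.

### 1.1 Results

As in [BLMT24], we are given a bound $g$ on the interaction strength at each qubit and a bound $r\ge1$ on the *effective sparsity*:

$$
\max_{i}\sum_{E:\,i\in\operatorname{supp}E}|\lambda_E|\le g,
\qquad
\max_{i}\sum_{E:\,i\in\operatorname{supp}E}\min\Big(1,\frac{\lambda_E^2}{\varepsilon^2}\Big)\le r. \tag{1}
$$

An *experiment* starts from $|0\rangle^{\otimes n}$, applies

$$
V\,(e^{-\mathrm iHt}e^{\mathrm iH_0t})^s\,U, \tag{2}
$$

and measures in the computational basis. Here $U$ and $V$ are layers of single-qubit Clifford gates and $H_0$ is a known $k$-local Hamiltonian. These are the same circuits that [BLMT24] use.

**Theorem 1.1** (Informal version of Theorem 5.1). *Let $k,g=O(1)$. There is an algorithm with the following guarantees.*

1. (Accuracy) *With probability $0.99$, it estimates every coefficient with error less than $\varepsilon$ and reports no term that is absent from $H$.*
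2. (Evolution time) *Its total evolution time is $O(r\log(n)/\varepsilon)$.*
3. (Time resolution) *It uses $e^{-\mathrm iHt}$ for a single value $t=\Omega(1)$.*
4. (Experiments) *It performs $\widetilde O(r^2\log(n)\log(1/\varepsilon))$ experiments.*
5. (Classical overhead) *It runs in classical time $\widetilde O(n^2r^3\log(1/\varepsilon))$.*

This is [BLMT24, Theorem 1.1] with the time resolution improved from $\Omega(1/r)$ to $\Omega(1)$. Likewise, Theorem 5.1 implies the guarantees of the formal version, [BLMT24, Theorem 5.1]; see Remark 5.2. The only outside tools in the proof are the textbook facts in Section 2.

### 1.2 Technical overview

We keep the outer loop of [DOS24, BLMT24], which halves the error in each round. Write $\Delta=H-H_0$, $D=\mathrm i[\Delta,\cdot\,]$, $Z=(e^{-\mathrm iHt}e^{\mathrm iH_0t})^s$, and $\tau=st$. A round relies on the approximation $Z^\dagger PZ\approx P+\tau DP$ for single-qubit Paulis $P$, since the Pauli coefficients of the operators $DP$ reveal those of $\Delta$.

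**Bounding one coefficient at a time.** The second-order error contains $D^2P$. Bounding its Frobenius norm by the local $\ell_2$ norm of $\Delta$ is delicate, because many pairs of terms multiply to the same Pauli. A single coefficient is much easier. The map $D$ is antisymmetric, so

$$
|\langle Q,D^2P\rangle|=|\langle DQ,DP\rangle|\le\|DQ\|_2\,\|DP\|_2 .
$$

On the right, each copy of $D$ acts on one Pauli, and distinct terms of $\Delta$ give orthogonal contributions. No counting is needed. Section 3 applies this observation to the alternating evolution.

**Finding the terms by hashing.** We must now locate the large coefficients of $Z^\dagger PZ-P$ without knowing that this operator is nearly of low degree. We apply to the input state a Pauli drawn from a random coset of a small random subgroup. A Walsh–Hadamard transform of the outcomes then sorts the coefficients into buckets, and a large coefficient usually dominates its bucket.

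The input state is a product of $+1$ eigenvectors of random Paulis $A_1,\dots,A_n$. It detects a Pauli $Q$ only when $A$ agrees with $Q$ on the support of $Q$. Hence $Q_i=\sigma$ exactly when the bucket's signal vanishes on the samples with $A_i\ne\sigma$, and we can read off each letter of $Q$ separately.

### 1.3 Related work

**Hamiltonian learning.** When the terms are known, Haah, Kothari, and Tang [HKT24] achieved constant time resolution, and Huang, Tong, Fang, and Su [HTFS23] achieved Heisenberg scaling. The strategy of repeatedly cancelling the current estimate comes from Dutkiewicz, O'Brien, and Schuster [DOS24]. From [BLMT24] we take the circuits, the rounding step, the schedule of failure probabilities, and the idea of a Goldreich–Levin search on $Z^\dagger PZ$.

To our knowledge, [BLMT24] contains the only earlier proof of the full theorem. Lewis, Tang, and Wright [LTW26] give a simpler structure learning algorithm that needs no control, but it has neither Heisenberg scaling nor quadratic running time. The table compares these results for constant $k$, omitting logarithms in the last column.

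| | evolution time | time resolution | classical time |
|---|---|---|---|
| [BLMT24] | $r\log(n)/\varepsilon$ | $1/\max(r,g\sqrt r)$ | $n^2r^3$ |
| [LTW26] | $g\log(n)/\varepsilon^2$ | $1/g$ | $n^kg^2/\varepsilon^2$ |
| Theorem 5.1 | $r\log(n)/\varepsilon$ | $1/g$ | $n^2r^3$ |

Shin, Lee, and Oh [SLO26] and Shin and Tong [ST26] obtain Heisenberg scaling with long time steps. Their evolution times grow at least linearly in the total number of terms. The former also apply Duhamel's formula to $e^{\mathrm iHt}e^{-\mathrm iH_0t}$, in global norms.

**Finding large Fourier coefficients.** Our pairwise independent sample comes from Rackoff's proof of the Goldreich–Levin theorem [GL89; Gol01, Section 2.5]. Combining it with a fast transform goes back to Levin [Lev93]; see also [BJT04]. Versions for low-degree coefficients with query complexity polylogarithmic in $n$ appear in [Fel07, AZKK19]. Taking medians over hash functions is familiar from CountSketch [CCF02]. Hashing by Pauli subgroups has been used to learn Pauli channels [HYF21] and sparse Hamiltonians [YSHY23]. What we add is the decoding rule above, together with an analysis that keeps a single factor of $\log(n/\delta)$ in the number of experiments and a running time quadratic in $n$.

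### 1.4 Discussion

Our algorithm differs from that of [BLMT24] in its step size, its distribution of input states, and its post-processing. We do not recover their Frobenius-norm Trotter bound, which may be useful elsewhere; the learning theorem turns out not to need it. We also leave open their question of whether the factor $r$ in the evolution time is necessary.

## 2 Background

We assume $n\ge2$. Arithmetic operations and operations on $O(\log n)$-bit words have unit cost. Vectors indexed by $k$-local Paulis are stored as lists of their nonzero entries. Radix sort merges such lists, of total length $\ell$, in time $O(k(\ell+n))$.

### 2.1 Pauli operators

Let $\mathcal P=\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$. For $Q\in\mathcal P$, let $\operatorname{supp}Q=\{i:Q_i\ne I\}$ and $|Q|=|\operatorname{supp}Q|$. Let $\mathcal P_k=\{Q:1\le|Q|\le k\}$, so that $|\mathcal P_k|\le(3n)^k$.

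The Paulis form an orthonormal basis of the real vector space of Hermitian matrices under $\langle X,Y\rangle=2^{-n}\operatorname{tr}(XY)$. We write $\|X\|_p$ for the $\ell_p$ norm of the *vector of Pauli coefficients* of $X$. We call $X$ *$d$-local* if this vector is supported on Paulis with $|Q|\le d$.

Define $\chi_Q(G)\in\{\pm1\}$ by $GQG=\chi_Q(G)Q$. If phases are ignored, $\mathcal P$ is a group isomorphic to $\mathbb F_2^{2n}$ and the $\chi_Q$ are its characters. In particular, they are orthonormal for uniformly random $G$.

Let $\Omega=\{\sigma_x,\sigma_y,\sigma_z\}^n$. For $A\in\Omega$, let $|A\rangle$ be the tensor product of the $+1$ eigenvectors of the $A_i$. Write $Q\subseteq A$ if $Q_i=A_i$ for all $i\in\operatorname{supp}Q$. Then $\langle A|Q|A\rangle=\mathbf 1[Q\subseteq A]$.

### 2.2 Local Hamiltonians

For a Hamiltonian $K=\sum_{E\in\mathcal P_k}\kappa_EE$ and $p\in\{1,2\}$, define the local norm

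$$
\|K\|_{B_p}=\max_i\Big(\sum_{E:\,i\in\operatorname{supp}E}|\kappa_E|^p\Big)^{1/p}.
$$

Let $L_KX=\mathrm i[K,X]$. This linear map is antisymmetric, and its exponential $e^{uL_K}X=e^{\mathrm iKu}Xe^{-\mathrm iKu}$ is orthogonal. For a Pauli $Q$,

$$
L_KQ=\sum_{E:\,EQ=-QE}2\kappa_E\,(\mathrm iEQ). \tag{3}
$$

Up to sign, the operators $\mathrm iEQ$ in this sum are distinct Paulis. Every $E$ in the sum acts on some qubit of $\operatorname{supp}Q$.

### 2.3 Probability and Fourier analysis

We use the inequalities of Markov and Chebyshev, and the fact that the variances of pairwise independent variables add. We also use Hoeffding's inequality: the mean of $N$ independent copies of a variable in $[-a,a]$ differs from its expectation by more than $\theta$ with probability at most $2e^{-N\theta^2/(2a^2)}$.

For $F:\mathbb F_2^b\to\mathbb R$, let $\widehat F(h)=\mathbb E_z[F(z)(-1)^{h\cdot z}]$. Parseval's identity states that $\sum_h\widehat F(h)^2=\mathbb E_z[F(z)^2]$. The fast Walsh–Hadamard transform computes all of $\widehat F$ in time $O(b2^b)$.

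## 3 An entrywise bound on Trotter error

The following lemma is all we need to know about the dynamics.

**Lemma 3.1** (Entrywise Trotter bound). *Let $H,H_0$ be $k$-local Hamiltonians with $\|H\|_{B_1},\|H_0\|_{B_1}\le2g$. Put $\Delta=H-H_0$ and $\beta=\|\Delta\|_{B_2}$, and suppose $\|\Delta\|_\infty\le\eta$. Let $0<t\le1/(24kg)$, let $s\ge1$ be an integer, and put $\tau=st$ and $Z=(e^{-\mathrm iHt}e^{\mathrm iH_0t})^s$. Then for all $P,Q\in\mathcal P_k$,*

$$
\begin{aligned}
&\text{(a)}\quad\|Z^\dagger PZ-P\|_2\le3\sqrt k\,\beta\tau,\\
&\text{(b)}\quad\big|\langle Q,\,Z^\dagger PZ-P-\tau L_\Delta P\rangle\big|\le24kgt\,\eta\tau+5k\beta^2\tau^2 .
\end{aligned}
$$

### 3.1 Commutators with a single Pauli

Let $K$ be a $k$-local Hamiltonian and let $X$ be $d$-local. Then $L_KX$ is $(d+k)$-local, and

$$
\begin{aligned}
\|L_KX\|_1&\le2d\,\|K\|_{B_1}\|X\|_1,\\
\|L_KX\|_2&\le2\sqrt d\,\|K\|_{B_2}\|X\|_1,\\
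\|L_KX\|_\infty&\le2\,\|K\|_\infty\|X\|_1 .
\end{aligned} \tag{4}
$$

When $X$ is a Pauli, these statements can be read off from (3). The general case follows by the triangle inequality.

Now let $P\in\mathcal P_k$ and $u\ge0$. The Taylor series of $e^{uL_K}P$ has terms $P^{(0)}=P$ and $P^{(\ell)}=\frac u\ell L_KP^{(\ell-1)}$. Induction with the first line of (4) gives a standard growth bound (compare [AKL16]):

$$
P^{(\ell)}\text{ is }(\ell+1)k\text{-local},\qquad\|P^{(\ell)}\|_1\le(2ku\|K\|_{B_1})^\ell. \tag{5}
$$

### 3.2 Proof of Lemma 3.1

Write $L=L_H$, $L_0=L_{H_0}$, and $D=L_\Delta=L-L_0$. The map $W=e^{-tL_0}e^{tL}$ is orthogonal, and $Z^\dagger PZ=W^sP$. Differentiating $e^{-uL_0}e^{uL}$ in $u$ gives Duhamel's formula,

$$
W-1=\int_0^te^{-uL_0}De^{uL}\,du. \tag{6}
$$

Put $x=4kgt\le1/6$, and note that $(1-x)^{-2}\le1+3x\le3/2$. For $u\in[0,t]$, expand $e^{uL}P=\sum_\ell P^{(\ell)}$ and $e^{uL_0}Q=\sum_\ell Q^{(\ell)}$. By (5), the $\ell$th term of either series has $\ell_1$ norm at most $x^\ell$.

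*Part (a).* By the second line of (4),

$$
\|De^{uL}P\|_2\le\sum_{\ell\ge0}2\sqrt{(\ell+1)k}\,\beta x^\ell\le\frac{2\sqrt k\,\beta}{(1-x)^2}\le3\sqrt k\,\beta .
$$

So (6) gives $\|(W-1)P\|_2\le3\sqrt k\,\beta t$. Since $W$ is orthogonal, telescoping yields

$$
\|(W^{j}-1)P\|_2\le3\sqrt k\,\beta\,|j|\,t\qquad\text{for all }j\in\mathbb Z\text{ and }P\in\mathcal P_k. \tag{7}
$$

The case $j=s$ is (a).

*Part (b).* We use the identity

$$
W^s-1-\tau D=s\,(W-1-tD)+\sum_{j=0}^{s-1}(W^j-1)(W-1).
$$

For the first term, (6) and the third line of (4) give

$$
\begin{aligned}
|\langle Q,(W-1-tD)P\rangle|
&=\Big|\int_0^t\sum_{(\ell,\ell')\ne(0,0)}\langle Q^{(\ell')},DP^{(\ell)}\rangle\,du\Big|\\
&\le2\eta t\big((1-x)^{-2}-1\big)\le6x\eta t .
\end{aligned}
$$

Multiplying by $s$ gives $24kgt\,\eta\tau$. For the terms of the sum, move one factor onto $Q$ and apply Cauchy–Schwarz and (7):

$$
|\langle Q,(W^j-1)(W-1)P\rangle|=|\langle(W^{-j}-1)Q,\,(W-1)P\rangle|\le9k\beta^2t^2j .
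$$

Summing over $j<s$ gives at most $\frac92k\beta^2\tau^2$. ∎

## 4 Estimating Pauli coefficients

In this section $Z$ is any unitary that we can apply. For $P\in\mathcal P_1$ and $Q\in\mathcal P$, put

$$
O_P=Z^\dagger PZ-P,\qquad c_{P,Q}=\langle Q,O_P\rangle .
$$

An *experiment with frame $G\in\mathcal P$* runs as follows. Draw $A,B\in\Omega$ independently and uniformly, prepare $G|A\rangle$, and apply $Z$. Then measure each qubit $i$ in the eigenbasis of $B_i$, obtaining $w_i\in\{\pm1\}$. The preparation and the measurement each need one layer of single-qubit Clifford gates.

For $P\in\mathcal P_1$ supported on qubit $i$, record

$$
y_P=3w_i\mathbf 1[B_i=P_i]-\chi_P(G)\mathbf 1[P\subseteq A].
$$

Given $G$ and $A$, the first term has mean $\langle A|GZ^\dagger PZG|A\rangle$, and the subtracted term equals $\langle A|GPG|A\rangle$. Therefore

$$
f_P(G,A):=\mathbb E[y_P\mid G,A]=\langle A|GO_PG|A\rangle=\sum_Qc_{P,Q}\,\chi_Q(G)\,\mathbf 1[Q\subseteq A].
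$$

We have $|y_P|\le4$ and $|f_P|\le2$. For fixed $A$ and uniform $G$, orthonormality of the characters gives

$$
\mathbb E_G[f_P(G,A)\chi_Q(G)]=c_{P,Q}\mathbf 1[Q\subseteq A],\qquad\mathbb E_G[f_P(G,A)^2]\le\|O_P\|_2^2. \tag{8}
$$

Write $\operatorname{avg}$ for the empirical mean over the experiments performed. Our estimator for $c_{P,Q}$ will always be

$$
3^{|Q|}\operatorname{avg}\big[y_P\,\chi_Q(G)\big]. \tag{9}
$$

### 4.1 Estimating coefficients from a given list

The following is the usual randomized measurement bound [HKP20, HKT24].

**Lemma 4.1.** *Let $\gamma,\delta\in(0,1)$, and suppose we are given $m$ pairs $(P,Q)\in\mathcal P_1\times\mathcal P_k$. With probability $1-\delta$, we can estimate all their coefficients $c_{P,Q}$ to within $\gamma$ using $N=2^{O(k)}\gamma^{-2}\log(n/\delta)$ experiments and classical time $O((km+n)N)$.*

*Proof.* Use independent uniform frames. By (8) and $\Pr[Q\subseteq A]=3^{-|Q|}$, the estimator (9) is unbiased. It averages independent variables bounded by $4\cdot3^k$. Apply Hoeffding's inequality and a union bound over at most $(3n)^{k+1}$ pairs. Each sample takes time $O(n)$ to record and time $O(k)$ per pair to process. ∎

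### 4.2 Estimating coefficients without a list

**Proposition 4.2.** *Let $\gamma,\delta\in(0,1)$, and suppose $\|O_P\|_2^2\le\gamma$ for all $P\in\mathcal P_1$. We can compute a vector $\hat c$ with at most $2^{O(k)}n/\gamma$ nonzero entries such that, with probability $1-\delta$,*

$$
|\hat c_{P,Q}-c_{P,Q}|\le\gamma\qquad\text{for all }(P,Q)\in\mathcal P_1\times\mathcal P_k .
$$

*This takes $2^{O(k)}\gamma^{-2}\log(n/\delta)$ experiments and classical time $2^{O(k)}n^2\gamma^{-3}\log(n/\delta)$.*

If $\gamma<n^{-k}$, there are at most $3^{k+1}n/\gamma$ pairs in total, and Lemma 4.1 suffices. So assume $\gamma\ge n^{-k}$, and set

$$
\theta=\frac{\gamma}{3^{k+2}},\qquad M=\frac{\gamma}{\theta^2},\qquad b=\lceil\log_2(12nM)\rceil,\qquad N=\Big\lceil\frac{32}{\theta^2}\ln\big(24n(3n+1)2^b\big)\Big\rceil .
$$

Then $M=9^{k+2}/\gamma$, $b=O(k\log n)$, and $N=2^{O(k)}\gamma^{-2}\log n$. A *test set* is either $\Omega$ or one of the $3n$ sets $\Omega_{i,\sigma}=\{A\in\Omega:A_i\ne\sigma\}$, where $\sigma\in\{\sigma_x,\sigma_y,\sigma_z\}$.

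> **Algorithm 4.3** (One run of hashing and decoding).
>
> 1. Draw $G_0,\dots,G_b\in\mathcal P$ independently and uniformly. For $z\in\mathbb F_2^b$, let $G(z)=G_0G_1^{z_1}\cdots G_b^{z_b}$, ignoring the phase.
> 2. Perform $N$ experiments, each with frame $G(z)$ for a fresh uniform $z$. For $h\in\mathbb F_2^b$ and a test set $S$, define
> $$\mu_P(h,S)=\operatorname{avg}\big[y_P\,(-1)^{h\cdot z}\,\mathbf 1[A\in S]\big].$$
> 3. For each $P\in\mathcal P_1$:
>    - Compute $\mu_P(h,\Omega)$ for all $h$ by one fast Walsh–Hadamard transform. Call $h$ *heavy* if $|\mu_P(h,\Omega)|\ge3\theta$. If more than $M$ values of $h$ are heavy, skip this $P$.
>    - Decode each heavy $h$ into a Pauli $Q$. Set $Q_i=\sigma$ if $\sigma$ is the unique letter with $|\mu_P(h,\Omega_{i,\sigma})|<3\theta$, and set $Q_i=I$ if there is no such unique letter. If $Q\in\mathcal P_k$, set $\hat c_{P,Q}$ to the value (9).
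> 4. Set all other entries of $\hat c$ to zero.

**Lemma 4.4.** *Under the hypothesis of Proposition 4.2, fix $(P,Q)\in\mathcal P_1\times\mathcal P_k$. Algorithm 4.3 achieves $|\hat c_{P,Q}-c_{P,Q}|\le\gamma$ with probability at least $1-1/(4n)$.*

*Proof.* Drop the subscript $P$, and write $c=c_{P,Q}$. The $2^b$ frames $G(z)$ are uniform and pairwise independent. Indeed, for $z\ne z'$, the product $G(z)G(z')$ is a uniform Pauli determined by $G_1,\dots,G_b$, while $G(z)$ is uniform given $G_1,\dots,G_b$. Define

$$
\phi(A)=\mathbb E_z\big[f(G(z),A)\,\chi_Q(G(z))\big]-c\,\mathbf 1[Q\subseteq A].
$$

Each of the following three events fails with probability at most $1/(12n)$.

1. *Every $\mu(h,S)$ is within $\theta$ of its expectation given $G_0,\dots,G_b$.* This follows from Hoeffding's inequality and a union bound over the $(3n+1)2^b$ pairs $(h,S)$.

2. *$\mathbb E_A[\phi(A)^2]\le\theta^2$.* For each $A$, (8) and pairwise independence show that $\phi(A)$ has mean zero and variance at most $\gamma/2^b$. By Markov's inequality, the failure probability is at most $\gamma/(2^b\theta^2)=M/2^b$.

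3. *$\mathbb E_{z,A}[f(G(z),A)^2]\le2\gamma$.* For uniform $G$, the quantity $\mathbb E_A[f(G,A)^2]$ lies in $[0,4]$ and has mean at most $\gamma$ by (8). Its variance is therefore at most $4\gamma$. By pairwise independence and Chebyshev's inequality, the failure probability is at most $4/(2^b\gamma)\le M/2^b$.

Assume all three events hold. Since $\chi_Q$ is a character, there is an $h^*\in\mathbb F_2^b$ with $\chi_Q(G(z))=\chi_Q(G_0)(-1)^{h^*\cdot z}$ for all $z$. Events 1 and 2 then give, for every test set $S$,

$$
\Big|\chi_Q(G_0)\,\mu(h^*,S)-c\Pr_A[Q\subseteq A,\ A\in S]\Big|\le\theta+\mathbb E_A|\phi(A)|\le2\theta. \tag{10}
$$

Taking $S=\Omega$ shows that the value (9) is within $2\cdot3^k\theta<\gamma$ of $c$. The algorithm outputs either this value or zero. So we are done if $|c|\le\gamma$, and it remains to show that $Q$ is decoded when $|c|>\gamma$.

First, $P$ is not skipped. Let $F(z)=\mathbb E_A[f(G(z),A)]$. By event 1, every heavy $h$ has $|\widehat F(h)|\ge2\theta$. By Parseval's identity and event 3, $\sum_h\widehat F(h)^2\le2\gamma$. Hence at most $2\gamma/(2\theta)^2<M$ values of $h$ are heavy.

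Next, the probability in (10) is zero if $S=\Omega_{i,\sigma}$ with $Q_i=\sigma$, and in that case $|\mu(h^*,S)|\le2\theta$. For every other test set the probability is at least $\frac23\,3^{-k}$, so

$$
|\mu(h^*,S)|\ge\tfrac23\,3^{-k}\gamma-2\theta=4\theta .
$$

Thus $h^*$ is heavy, and it decodes to $Q$. ∎

*Proof of Proposition 4.2.* Let $J$ be the least odd positive integer with $(3n)^{k+1}n^{-J/2}\le\delta$, so that $J=O(k\log(n/\delta)/\log n)$. Run Algorithm 4.3 independently $J$ times and output the entrywise median.

A given entry is inaccurate only if more than half of the runs are inaccurate on it. By Lemma 4.4, this has probability at most $2^J(4n)^{-J/2}=n^{-J/2}$. A union bound proves correctness. Each run has at most $3nM$ nonzero entries, and a nonzero median must be nonzero in more than half of the runs. So the output has at most $6nM$ nonzero entries.

The number of experiments is $JN=2^{O(k)}\gamma^{-2}\log(n/\delta)$. In one run, forming the frames takes time $O(nbN)$. For each of the $3n$ choices of $P$, the transform takes time $O(N+b2^b)$, and decoding and estimation take time $O(M(n+b)N)$. Since $2^b\le24nM$, $b\le N$, and $b=O(kn)$, one run takes time $O(kn^2MN)$. The total, including the medians, is

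$$
O(kn^2MNJ)=2^{O(k)}n^2\gamma^{-3}\log(n/\delta). \qquad ∎
$$

## 5 The learning algorithm

**Theorem 5.1.** *Let $H=\sum_{E\in\mathcal P_k}\lambda_EE$, and let $\varepsilon,\delta\in(0,1)$. Suppose we know $g$ and $r\ge1$ satisfying (1), and a number $\Lambda\le g$ with $\|\lambda\|_\infty\le\Lambda$. Let $T$ be the least nonnegative integer with $\Lambda2^{-T}<\varepsilon$. Algorithm 5.3 has the following guarantees.*

1. (Accuracy) *With probability $1-\delta$, its output satisfies $\|\hat\lambda-\lambda\|_\infty<\varepsilon$, vanishes wherever $\lambda$ does, and has at most $36nr$ nonzero entries.*
2. (Evolution time) *Its total evolution time is $2^{O(k)}\,r\log(n/\delta)/\varepsilon$.*
3. (Time resolution) *It uses $e^{-\mathrm iHt}$ only for $t=1/(200kg)$.*
4. (Experiments) *It performs $2^{O(k)}\,r^2\,T\log(nT/\delta)$ experiments, all of the form (2).*
5. (Classical overhead) *It runs in classical time $2^{O(k)}\,n^2r^3\,T\log(nT/\delta)$. If it is given a list of $m\ge n$ Paulis in $\mathcal P_k$ that includes all terms of $H$, it can instead run in time $2^{O(k)}\,mr^2\,T\log(nT/\delta)$.*

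If $T=0$, the algorithm outputs zero at no cost, so we assume $T\ge1$.

**Remark 5.2** (Comparison with the original statement). The proof of [BLMT24, Theorem 5.1] starts from the normalization $\|\lambda\|_\infty\le1$. Under that normalization, take $\Lambda=\min(1,g)$, so that $T\le\log_2(1/\varepsilon)+1$. Items 2, 4, and 5 are then their bounds with $2^{O(k)}$ in place of $k^{O(k)}$. Item 3 improves on their time resolution $1/(k^{O(k)}\max(r,g\sqrt r))$.

Without the normalization one can always take $\Lambda=g$, which changes only $T$. Some dependence of the experiment count on $\Lambda$ is unavoidable, since an experiment returns $n$ bits while one coefficient can carry $\log_2(\Lambda/\varepsilon)$ bits.

### 5.1 Proof of the main theorem

For each $E\in\mathcal P_k$, choose $P_E\in\mathcal P_1$ anticommuting with $E$, by a fixed rule applied to the first qubit of $\operatorname{supp}E$. Write $\mathrm iEP_E=\xi_EQ_E$, where $\xi_E\in\{\pm1\}$ and $Q_E$ is a Pauli with the same support as $E$. By (3), every $k$-local Hamiltonian $\Delta$ satisfies

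$$
\langle Q_E,L_\Delta P_E\rangle=2\xi_E\langle E,\Delta\rangle. \tag{11}
$$

> **Algorithm 5.3** (Structure learning). Set $t=1/(200kg)$ and $\lambda^{(0)}=0$. For $j=0,\dots,T-1$:
>
> 1. Set $\eta=\Lambda2^{-j}$, $\ s=\max(1,\lfloor g/(r\eta)\rfloor)$, $\ \tau=st$, $\ \gamma=\eta\tau/6$, and $\delta_j=\delta/(2(T-j)^2)$.
> 2. Let $H_0=\sum_E\lambda^{(j)}_EE$ and $Z=(e^{-\mathrm iHt}e^{\mathrm iH_0t})^s$.
> 3. Compute $\hat c$ by Proposition 4.2, with error $\gamma$ and failure probability $\delta_j$. If a list of terms is given, apply Lemma 4.1 to its pairs $(P_E,Q_E)$ instead, and keep all unlisted coefficients at zero.
> 4. Let $\tilde\lambda_E=\lambda^{(j)}_E+\xi_E\,\hat c_{P_E,Q_E}/(2\tau)$.
> 5. Set $\lambda^{(j+1)}_E=\tilde\lambda_E$ if $|\tilde\lambda_E|>\eta/3$, and $\lambda^{(j+1)}_E=0$ otherwise.
>
> Output $\hat\lambda=\lambda^{(T)}$.

*Proof of Theorem 5.1.* **Accuracy.** We maintain the single invariant

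$$
|\lambda^{(j)}_E-\lambda_E|\le\min(\Lambda2^{-j},\,|\lambda_E|)\qquad\text{for all }E. \tag{12}
$$

It holds for $j=0$. Suppose it holds at the start of round $j$, where $\varepsilon\le\eta\le g$. Put $\Delta=H-H_0$ and $\beta=\|\Delta\|_{B_2}$. Then $\|H_0\|_{B_1}\le2g$ and $\|\Delta\|_\infty\le\eta$, so Lemma 3.1 applies.

By (12), the squared coefficient of $E$ in $\Delta$ is at most $\eta|\lambda_E|$. It is also at most $\eta^2\min(1,\lambda_E^2/\varepsilon^2)$. So (1) gives $\beta^2\le\min(g\eta,\,r\eta^2)$. Using the first bound if $s=1$ and the second otherwise, we get $s\beta^2\le g\eta$. Therefore

$$
k\beta^2\tau^2\le kgt\,\eta\tau=\frac{\eta\tau}{200}.
$$

Substituting this into Lemma 3.1 and using (11), we find

$$
\|O_P\|_2^2\le\tfrac9{200}\eta\tau\le\gamma,
\qquad
\big|c_{P_E,Q_E}-2\tau\xi_E(\lambda_E-\lambda_E^{(j)})\big|\le\tfrac{29}{200}\eta\tau\le\gamma .
$$

Also $\eta s\le g$, so $\gamma\le gt/6<1$. Thus the hypotheses of step 3 hold, and it succeeds with probability at least $1-\delta_j$. When it does,

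$$
|\tilde\lambda_E-\lambda_E|\le\frac{2\gamma}{2\tau}=\frac\eta6\qquad\text{for all }E .
$$

If step 5 keeps the entry $E$, then $|\lambda_E|>\eta/6$ and the new error is at most $\eta/6$. If it sets the entry to zero, the new error is $|\lambda_E|\le\eta/3+\eta/6=\eta/2$. In both cases (12) holds for $j+1$.

Moreover, every kept entry has $|\lambda_E|>\varepsilon/6$. It therefore contributes more than $1/36$ to the second sum in (1) at some qubit, so at most $36nr$ entries are kept. Since $\sum_j\delta_j<\delta$, item 1 follows from (12) with $j=T$.

**Resources.** Item 3 and the form of the experiments hold by construction. Since $s\ge g/(2r\eta)$, every round has

$$
\gamma\ge\frac{gt}{12r}=\frac1{2400kr}.
$$

Round $j$ performs $2^{O(k)}\gamma^{-2}\log(n/\delta_j)$ experiments, and summing over $j$ gives item 4.

Each of these experiments evolves under $H$ for time $\tau=6\gamma/\eta$. With $\ell=T-j$ we have $\eta\ge2^{\ell-1}\varepsilon$. The total evolution time is therefore at most

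$$
2^{O(k)}\,\frac r\varepsilon\sum_{\ell\ge1}2^{-\ell}\log\frac{2\ell^2n}\delta=2^{O(k)}\,\frac r\varepsilon\log\frac n\delta ,
$$

which is item 2.

Finally, step 3 takes classical time $2^{O(k)}n^2r^3\log(n/\delta_j)$, or $2^{O(k)}mr^2\log(n/\delta_j)$ with a list. Steps 4 and 5 touch only the nonzero entries of $\lambda^{(j)}$ and $\hat c$, because the pair $(P_E,Q_E)$ determines $E$. There are at most $2^{O(k)}nr$ such entries, or $O(m)$ with a list, so step 3 dominates. To make the bound hold even after a failed round, we halt if an iterate ever has more than $36nr$ nonzero entries. Summing over the rounds gives item 5. ∎

### 5.2 Application to power-law interactions

**Corollary 5.4.** *Fix constants $d$, $k$, and $\alpha>d$. Let $H$ be a $k$-local Hamiltonian on a $d$-dimensional lattice such that, for all qubits $i,i'$,*

$$
\sum_{E:\,i,i'\in\operatorname{supp}E}|\lambda_E|\le\max(1,\operatorname{dist}(i,i'))^{-\alpha}.
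$$

*Put $\kappa=dk/(dk+\alpha-d)$. With probability $1-\delta$, we can learn $H$ to error $\varepsilon$ with total evolution time $O(\varepsilon^{-1-\kappa}\log(n/\delta))$ and time resolution $\Omega(1)$.*

The time resolution in [BLMT24, Corollary 5.10] is $\Omega(\varepsilon^\kappa)$. The estimate of $r$ in the following proof is theirs.

*Proof.* The case $i=i'$ lets us take $g=\Lambda=1$. Fix a qubit $i$ and a radius $\rho\ge1$. At most $O(\rho^{dk})$ terms lie entirely within distance $\rho$ of $i$. The other terms acting on $i$ have total strength $O(\rho^{d-\alpha})$. Since $\min(1,x^2)\le|x|$, we may take $r=O(\rho^{dk}+\rho^{d-\alpha}/\varepsilon)$. Choosing $\rho=\varepsilon^{-1/(dk+\alpha-d)}$ gives $r=O(\varepsilon^{-\kappa})$, and Theorem 5.1 applies. ∎
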